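# A DIRECT PROOF OF AUDITED PARTIAL IDENTIFICATION UNDER NONIGNORABLE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rewards are missing under bounded selection odds, the policy values compatible with a log form a zonotope, and auditing a cell removes a known amount of width from each policy comparison. The existing proof imports the dual representation of expectiles, interpolates between extremal laws, couples each completed reward with the next state, and assumes that completions in different cells can be combined. We give a self-contained proof that needs none of these steps. One integration shows that a feasible missing-reward mean satisfies two inequalities. An explicit two-valued weight realizes every mean that satisfies them. Overwriting the unseen rewards then realizes all cell means at once and leaves every observation unchanged. This proves the theorem at full strength, for arbitrary reward laws on $[0,1]$ and for whole episodes, and shows that its rectangularity assumption holds automatically.

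## 1 INTRODUCTION

**Motivation.** Anonymous (2027), called the source paper below, studies off-policy evaluation (OPE) when the chance of recording a reward depends on that reward. Its main result, Theorem 4, describes the sharp joint set of the values

$$V^{\pi}=\sum_x d^{\pi}(x)\,r_x, \tag{1}$$

where $d^\pi$ is the discounted occupancy and $r_x$ is the mean reward in state–action cell $x$. Because (1) is linear, the work lies in finding the feasible vectors $r$. The source paper divides that work among its Proposition 3, a cited duality theorem, and its Assumption 2. We replace all three.

**Main research questions.**

- **Q1.** Can the feasible means in a cell be found without optimizing over reward laws?
- **Q2.** Can they be realized together, over whole episodes, without a further assumption?

**Main result: a test for each candidate mean.** Let $F_1$ be the law of the recorded rewards in a partially observed cell. For a candidate mean $\theta$ of the missing rewards, put

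$$M_+(\theta)=\int (r-\theta)_+\,F_1(dr),\qquad M_-(\theta)=\int(\theta-r)_+\,F_1(dr). \tag{2}$$

At sensitivity level $\Gamma$, the candidate is feasible exactly when

$$M_+(\theta)\le\Gamma M_-(\theta)\quad\text{and}\quad M_-(\theta)\le \Gamma M_+(\theta). \tag{3}$$

To realize it, give weight $M_-$ to rewards above $\theta$ and weight $M_+$ to the others. The weighted deviation from $\theta$ is then $M_-M_+-M_+M_-=0$. Theorem 3 derives the whole identification result from this test, and its proof gives the following addition.

**Corollary 1 (Rectangularity is automatic).** *Under the conditions of Theorem 3, the feasible reward-mean vectors form a product of intervals. Each vector is attained by a law under which, in every unaudited and partially observed target cell, the response probability takes at most two values.*

**A completion by hand: three rewards.** Let $F_1$ be uniform on $\{0,1/2,1\}$ and let $\Gamma=2$. For $\theta\in[1/2,1]$ we have $M_+=(1-\theta)/3$ and $M_-=(2\theta-1/2)/3$, so (3) holds up to $\theta=5/8$. By symmetry, the feasible interval is $[3/8,5/8]$. At $\theta=4/7$, the ratio $M_+:M_-$ is $2:3$. The construction gives the missing-reward law $(2/7,2/7,3/7)$, whose mean is $4/7$.

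**Contribution and procedure.** The theorem belongs to the source paper, and the one-cell bounds are classical. Our contribution is a shorter route from the model to the theorem, with one hypothesis removed. Section 4 states the results, Appendix A compares the proofs, and Appendix B gives the complete argument. We do not treat the source paper's separate results on estimation and confidence bands.

## 2 RELATED WORK

**Bounded density ratios and expectiles.** The extreme means over a density-ratio class go back to DeRobertis & Hartigan (1981). They are expectiles in the sense of Newey & Powell (1987); see Bellini et al. (2014, Proposition 8) and Delbaen (2013). Yadlowsky et al. (2022) and Dalal & Tchetgen Tchetgen (2025) obtain such bounds under unmeasured confounding. Aronow & Lee (2013) and Bücker (2026) study the related model that bounds ratios of response probabilities.

**Gain–loss ratios and imputation.** The closest antecedent of (3) is the gain–loss duality of Bernardo & Ledoit (2000), proved on general probability spaces by Biagini & Pınar (2013, Theorem 2.6). Our test is its case of one period and one asset, with payoff $R-\theta$. In that case the required density can be written down. That an expectile is a mean under a two-valued weight is also standard, since it restates the Newey–Powell first-order condition; see, for example, Yang et al. (2026, Theorem 5). Integrating over two independent copies is the device behind Chebyshev's association inequality. Redrawing unobserved values is the usual pattern-mixture construction (Little, 1993). We claim none of these ideas as new.

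## 3 SETUP AND ASSUMPTIONS

**Environment and policy value.** We use the source paper's model. A finite MDP has initial law $\nu$, discount $\gamma\in(0,1)$, cells $X=(S,A)$, and rewards $R\in[0,1]$. A behavior policy $\mu$ generates the log, and $\pi_1,\dots,\pi_J$ are fixed targets. All policies act on logged states alone. The law $\nu$ is known or identified, and the next state $S'$ is always recorded. Put

$$d^{\pi}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(X_t=x),\qquad \mathcal X_\Pi=\{x:\max_j d^{\pi_j}(x)>0\}.$$

*Direct coverage* means that $d^\mu(x)>0$ on $\mathcal X_\Pi$. Sums and products over $x$ run over $\mathcal X_\Pi$. With $r_x=\mathbb E[R\mid X=x]$ and $D_{jx}=d^{\pi_j}(x)$, the vector of policy values is $Dr$. Write $D_x$ for column $x$ of $D$.

**Nonignorable feedback.** The routine log contains $R$ when $O=1$ and omits it when $O=0$. Let $\rho_x=\mathbb P(O=1\mid X=x)$ and $q_x(r)=\mathbb P(O=1\mid R=r,X=x)$. Let $F_x$ be the law of $R$ given $X=x$. Let $F_{ox}$, with mean $\mu_{ox}$, be its law given also $O=o$. Then

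$$r_x=\rho_x\mu_{1x}+(1-\rho_x)\mu_{0x}, \tag{4}$$

where a term with zero weight is omitted.

**Assumption 1 (Bounded selection odds).** *Fix $1\le\Gamma<\infty$. In each target cell with $0<\rho_x<1$, we have $0<q_x<1$ almost everywhere under $F_x$, and the odds $w_x=(1-q_x)/q_x$ satisfy*

$$\Gamma^{-1}w_x(r')\le w_x(r)\le\Gamma w_x(r')\qquad\text{for }F_x\otimes F_x\text{-a.e. }(r,r'). \tag{5}$$

**Audits.** The indicator $Z=1$ marks a missing reward that an audit recovers. Recovery occurs only in a set $\mathcal C\subseteq\mathcal X_\Pi$. For $x\in\mathcal C$ with $\rho_x<1$, it satisfies

$$\mathbb P(Z=1\mid O=0,X=x)>0,\qquad Z\perp R\mid (O=0,X=x). \tag{6}$$

The analyst therefore sees $(X,S',O,Z)$ at every step, and sees $R$ when $O=1$ or $Z=1$.

**Compatible laws.** Let $\mathfrak P_\Gamma(\mathcal C)$ be the set of full-data laws that reproduce the observed law and satisfy Assumption 1 and (6). As in the source paper, these may be laws of one step or of whole episodes. In the episode model, $(R_{t+1},S_{t+1},O_t)$ is drawn from a time-homogeneous kernel given $X_t$. Our proof covers both versions. The sharp joint value set is

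$$\mathcal Z^\Pi_\Gamma(\mathcal C)=\{(V^{\pi_j}(P))_{j\le J}:P\in\mathfrak P_\Gamma(\mathcal C)\}.$$

The source paper's Assumption 2 requires a reward vector shared by all policies and a rectangular set of completions. Sharing is already part of (1). We do not assume rectangularity.

## 4 OPE UNDER NONIGNORABLE FEEDBACK

### 4.1 REWARD BOUNDS IN ONE CELL

For $\tau\in(0,1)$, the expectile $e_\tau(F_1)$ is the solution $\theta$ of $\tau M_+(\theta)=(1-\tau)M_-(\theta)$. Set $\tau_-=1/(1+\Gamma)$ and $\tau_+=\Gamma/(1+\Gamma)$.

**Proposition 2 (Feasible missing-reward means).** *Fix $\rho\in(0,1)$ and a law $F_1$ on $[0,1]$. For every real $\theta$, the following are equivalent.*

*(a) Some law of $(R,O)$ with response rate $\rho$ and respondent law $F_1$ satisfies Assumption 1 and has $\mathbb E[R\mid O=0]=\theta$.*

*(b) The inequalities (3) hold.*

*(c) $e_{\tau_-}(F_1)\le\theta\le e_{\tau_+}(F_1)$.*

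For $0<\rho_x<1$, define the passive interval

$$[\ell_x,u_x]=\rho_x\mu_{1x}+(1-\rho_x)\,[e_{\tau_-}(F_{1x}),\,e_{\tau_+}(F_{1x})]. \tag{7}$$

Define it to be $\{\mu_{1x}\}$ when $\rho_x=1$ and $[0,1]$ when $\rho_x=0$. Its length is $\Delta_x=u_x-\ell_x$.

Let $[\ell_x(\mathcal C),u_x(\mathcal C)]$ be the passive interval when $x\notin\mathcal C$. When $x\in\mathcal C$, let it be the single point (4), with $\mu_{0x}$ replaced by the mean of the recovered rewards. Denote its midpoint by $m_x(\mathcal C)$ and its half-length by $h_x(\mathcal C)$.

### 4.2 JOINT VALUES AND POLICY COMPARISON

**Theorem 3 (Theorem 4 of the source paper, without assuming rectangularity).** *Suppose that direct coverage holds and $\mathfrak P_\Gamma(\mathcal C)\ne\varnothing$. Then*

$$\mathcal Z^\Pi_\Gamma(\mathcal C)=Dm(\mathcal C)+\sum_x[-h_x(\mathcal C),h_x(\mathcal C)]\,D_x. \tag{8}$$

*For $a\in\mathbb R^J$, put $c_x=a^\top D_x$. The sharp set of the contrast $\sum_j a_jV^{\pi_j}$ is the interval with endpoints*

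$$
\begin{aligned}
L_a(\mathcal C)&=\sum_{c_x\ge0}c_x\ell_x(\mathcal C)+\sum_{c_x<0}c_xu_x(\mathcal C),\\
U_a(\mathcal C)&=\sum_{c_x\ge0}c_xu_x(\mathcal C)+\sum_{c_x<0}c_x\ell_x(\mathcal C),
\end{aligned}\tag{9}
$$

*both attained, and its width is*

$$W_a(\mathcal C)=\sum_{x\notin\mathcal C}|c_x|\Delta_x. \tag{10}$$

*If further cells $\mathcal B\subseteq\mathcal X_\Pi\setminus\mathcal C$ are audited and the model remains compatible, then, whatever those audits reveal,*

$$W_a(\mathcal C)-W_a(\mathcal C\cup\mathcal B)=\sum_{x\in\mathcal B}|c_x|\Delta_x. \tag{11}$$

**Conclusion.** Two inequalities decide whether a missing-reward mean is feasible, and the two numbers in them supply a law that attains it. The cells do not constrain one another, because changing an unseen reward changes nothing in the log. Exact audit gains follow by adding the lengths of intervals.

## A CLOSEST METHODOLOGICAL BOUNDARIES

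**The full theorem.** The only earlier proof of Theorem 3 known to us is in Appendices B.2 and B.4 of the source paper. Both proofs start from Bayes' rule. Table 1 lists the steps that follow.

Table 1: Steps in the two proofs.

| Task | Source paper | This paper |
|---|---|---|
| Bound a missing mean | Cited expectile duality | Integrate (5) once |
| Attain the endpoints | Cited attainment result | One explicit weight |
| Attain interior means | Convexity of the weight class | The same formula |
| Preserve next states and episodes | Coupling, then induction | Overwrite unseen rewards |
| Combine cells | Assumption 2 | The same overwrite |
| Obtain contrast intervals | Support values, sign witnesses, convexity | Add intervals |

The source paper's coupling, applied in every cell, could also be used to derive rectangularity. That paper states it as an assumption instead.

**Other routes to the cell bounds.** Delbaen (2013) works within the duality theory of coherent utilities. Yadlowsky et al. (2022, Lemmas 2.1–2.2) solve an optimization problem over likelihood ratios. Bücker (2026), whose model has an additional constraint, solves a Neyman–Pearson problem and then optimizes a tail mass. Biagini & Pınar (2013) treat general markets and obtain their density from Fenchel duality. Substituting the relevant case of any of these results into the source proof would affect only its one-cell part.

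The shortest alternative we know is the classical linearization associated with DeRobertis & Hartigan (1981). It rescales $w$ by its essential infimum to lie in $[1,\Gamma]$, optimizes $\int(r-\theta)w\,dF_1$ pointwise, and solves for the two extreme means. Mixing the two extremal laws, with a check that mixtures remain admissible, then gives the interior. That argument is also elementary, so our saving within one cell is modest. We use (5) as stated, obtain both bounds from one integration, and treat endpoints and interior points with one formula. The savings in the last three rows of Table 1 apply in addition.

**Scope.** Rectangularity is automatic for the class $\mathfrak P_\Gamma(\mathcal C)$ as the source paper defines it. It can fail if one adds restrictions that link cells. If a smaller class is assumed to satisfy that paper's Assumption 2, then (13) below holds by hypothesis, and the last step of Appendix B.2 still gives (8)–(11).

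## B PROOFS

### B.1 PROOF OF PROPOSITION 2

Write $M_\pm=M_\pm(\theta)$.

**(a) implies (b).** Bayes' rule gives $\rho F_1=qF$ and $(1-\rho)F_0=(1-q)F$. Hence $(1-\rho)F_0=\rho\,wF_1$, where $w=(1-q)/q>0$. Since $F_0$ has mean $\theta$,

$$\int(r-\theta)_+\,w\,dF_1=\int(\theta-r)_+\,w\,dF_1=:K<\infty .$$

Multiply (5) by $(r-\theta)_+(\theta-r')_+$ and integrate against $F_1\otimes F_1$, which is allowed because $F_1\ll F$. This gives

$$\Gamma^{-1}M_+K\le KM_-\le\Gamma M_+K .$$

If $K>0$, cancel it to obtain (3). If $K=0$, then $w>0$ forces $M_+=M_-=0$, and (3) again holds.

**(b) implies (a).** By (3), the numbers $M_\pm$ are both zero or both positive. In the first case $F_1=\delta_\theta$, and we put $g\equiv1$. In the second case, put

$$g(r)=\begin{cases}M_-,&r>\theta,\\ M_+,&r\le\theta.\end{cases} \tag{12}$$

In both cases $\int(r-\theta)\,g\,dF_1=0$; in the second, this integral is $M_-M_+-M_+M_-$. So the probability law $F_0$ proportional to $gF_1$ has mean $\theta$. Let $\mathbb P(O=1)=\rho$, and let $R$ have law $F_o$ given $O=o$. By Bayes' rule, the odds of missingness are a positive constant times $g$. Thus $0<q<1$, and (3) gives (5).

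**(b) is equivalent to (c).** For $\lambda>0$, the function $\theta\mapsto\lambda M_+(\theta)-M_-(\theta)$ is an average of continuous piecewise linear functions with slopes $-\lambda$ and $-1$. It is therefore continuous and strictly decreasing, with exactly one zero. By definition, that zero is $e_{\lambda/(1+\lambda)}(F_1)$. Taking $\lambda=1/\Gamma$ turns the first inequality of (3) into $\theta\ge e_{\tau_-}(F_1)$. Taking $\lambda=\Gamma$ turns the second into $\theta\le e_{\tau_+}(F_1)$. □

### B.2 PROOF OF THEOREM 3

We first show that

$$\{r(P):P\in\mathfrak P_\Gamma(\mathcal C)\}=\prod_x[\ell_x(\mathcal C),u_x(\mathcal C)]. \tag{13}$$

**Every compatible mean vector lies in the box.** If $\rho_x=1$, then $r_x=\mu_{1x}$. In any other audited cell, (6) makes $F_{0x}$ the law of the recovered rewards, so (4) fixes $r_x$. In an unaudited cell with $0<\rho_x<1$, apply Proposition 2 and (4). In an unaudited cell with $\rho_x=0$, use $R\in[0,1]$.

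**Every point of the box is attained.** Fix $v$ in the box. For each unaudited target cell with $\rho_x<1$, define $\theta_x$ by $v_x=\rho_x\mu_{1x}+(1-\rho_x)\theta_x$. If $\rho_x>0$, then $\theta_x$ satisfies (c) by (7), and we let $H_x$ be the missing-reward law with mean $\theta_x$ built in Appendix B.1. If $\rho_x=0$, let $H_x=\delta_{v_x}$.

Generate data from any $P_0\in\mathfrak P_\Gamma(\mathcal C)$. Whenever a step falls in one of these cells $x$ and has $O=0$, overwrite its reward with a fresh independent draw from $H_x$. Call the resulting law $P$. It belongs to $\mathfrak P_\Gamma(\mathcal C)$ for three reasons.

- No observed entry has changed, so $P$ and $P_0$ have the same observed law.
- In an overwritten cell, $\rho_x$ and $F_{1x}$ are unchanged and $F_{0x}=H_x$, so Assumption 1 holds wherever it applies. All other cells, including the audited ones, are untouched and retain Assumption 1 and (6).
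- In the episode model, neither the behavior policy nor the kernel reads past rewards, so each overwrite may be performed as its step is generated. The new kernel is the old one followed by a fixed randomization, and is again time-homogeneous.

By (4), $r_x(P)=v_x$ in the overwritten cells. In the remaining target cells the interval is a single point, so equality holds there too. This proves (13).

**From the box to policy values.** The observed law fixes $\nu$ and the transition rows of all logged cells. By coverage, the target policies visit no other cells, so every compatible law has the same $D$. Applying $D$ to (13) gives (8).

The contrast equals $\sum_xc_xr_x$. By (13), its terms range freely over the closed intervals $c_x[\ell_x(\mathcal C),u_x(\mathcal C)]$. A sum of closed intervals is a closed interval, and endpoints and lengths add. This gives (9). It also gives (10), since audited cells have length zero. Finally, $c_x$ and $\Delta_x$ depend only on the passive law. Subtracting (10) for $\mathcal C\cup\mathcal B$ from (10) for $\mathcal C$ gives (11). □

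### B.3 PROOF OF COROLLARY 1

The first claim is (13). For the second, in each unaudited and partially observed target cell, the attaining law has odds of missingness proportional to the weight $g$ of Appendix B.1, which takes at most two values. □
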